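# Beating the Adaptive Bandit Almost Surely: The Sphere Is the Hardest Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Rakhlin proved high-probability regret bounds for bandit linear optimization over the simplex and the sphere, and conjectured that the Law of the Iterated Logarithm limits such bounds. We ask whether that law sees the shape of the decision set. Consider a convex body $K$ of dimension $d$, with affine losses and noisy observations in $[-1,1]$. Let $\Lambda(K)$ be the best constant in front of $\sqrt{2T\log\log T}$ that a player can guarantee almost surely against an adaptive adversary. If regret is inspected only at the horizons $T=k!$, shape plays no role: the best constant is $\sqrt{d+1}$ for every body. If it is inspected at all horizons, then for all sufficiently large $d$,
$$\Lambda(\text{simplex})^2=d+1\;\le\;\Lambda(K)^2\;\le\;2d-1=\Lambda(\text{sphere})^2 .$$
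In every dimension we prove $\Lambda(K)^2\le 2d+1$, and the sphere is strictly harder than the simplex for all $d\ge3$. The lower bound drives the player into ever smaller caps. The matching upper bound shows that, on every body, a small amount of extra sampling removes the cost of one dimension.

## 1 Introduction

A high-probability regret bound usually concerns one horizon, announced in advance. A player who never stops needs a bound that holds, with probability one, at all large horizons.

Abernethy and Rakhlin [1] touch on this problem. They bias the loss estimates by a linear upper bound on a concave confidence interval, and work out the method for the simplex and the sphere (meaning, there and here, the solid Euclidean ball). They also conjecture that the Law of the Iterated Logarithm makes $\sqrt{T\log\log T}$ the best possible growth. For a single horizon the iterated logarithm can be removed. From an almost sure bound it cannot (Proposition 4.4), and a law of the iterated logarithm comes with a constant. We ask how this constant depends on the decision set, and whether it tells the two examples of [1] apart.

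Earlier results can be sorted by (a) *simplex* or *general* decision set, (b) *one* horizon or *all* horizons, and (c) *order* of growth or *exact* constant.

- For the $n$-simplex, Auer et al. [3] gave the first high-probability bound. Regret $O(\sqrt{nT\log(n/\delta)})$ is attainable with probability $1-\delta$ at one horizon [2, 6, 18], and this order is optimal [4, 10].
- For general sets, high-probability bounds appear in [5, 15, 19], and Mayo [17] recently improved the rate for the sphere. Zimmert and Lattimore [19] obtain $O(\sqrt{dT\log(N/\delta)})$ for $N$ actions. With doubling, this gives almost sure regret $O(\sqrt{dT\log\log T})$ on every polytope, with no information on the role of shape.
- Foster et al. [9] give upper and lower bounds for general adversarial decision problems. These do not determine leading constants.
- Luo and Schapire [16] and Harvey et al. [12] show that an unknown horizon raises the optimal constant in some full-information games.
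- Here we find the exact constant at prescribed sparse horizons for every body. For all horizons we find its exact minimum over bodies and, in large dimension, its exact maximum. The extremes are the two examples of [1], and their ratio tends to $\sqrt2$.

Section 2 recalls the full-information algorithm that serves as a black-box. Section 3 defines the game and constructs estimates, confidence intervals and linear upper bounds. Section 4 states the main result, together with general conditions for upper and lower bounds. Section 5 checks these conditions, and Section 6 contains the remaining proofs.

## 2 Full-Information Algorithms

Let $U$ be a countable set with a prior $\pi_0>0$. Write $\langle\rho,\ell\rangle$ for the mean of a function $\ell$ under a distribution $\rho$. Given bounded losses $\ell_t:U\to\mathbb R$ and nonincreasing rates $\eta_t>0$, exponential weights plays
$$\rho_t(u)\propto\pi_0(u)\exp\Big(-\eta_t\sum_{s<t}\ell_s(u)\Big).$$
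We use its standard local-norm guarantee (cf. [1, 6]).

**Proposition 2.1.** *If $\eta_t\sup|\ell_t|\le1$ for all large $t$, then for every $u\in U$,*
$$\sum_{t\le T}\big(\langle\rho_t,\ell_t\rangle-\ell_t(u)\big)\le\frac{\log(1/\pi_0(u))}{\eta_T}+\sum_{t\le T}\eta_t\langle\rho_t,\ell_t^2\rangle+O(1).$$

*Proof.* The function $\Phi_t(\eta)=-\eta^{-1}\log\langle\pi_0,\exp(-\eta\sum_{s\le t}\ell_s)\rangle$ is nonincreasing in $\eta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, for large $t$ we have
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_{t-1})\ge-\eta_t^{-1}\log\langle\rho_t,e^{-\eta_t\ell_t}\rangle\ge\langle\rho_t,\ell_t\rangle-\eta_t\langle\rho_t,\ell_t^2\rangle .$$
Sum over $t$, and use $\Phi_T(\eta_T)\le\sum_{t\le T}\ell_t(u)+\eta_T^{-1}\log(1/\pi_0(u))$. $\square$

## 3 Bandit Feedback

To write affine losses as linear ones, put $n=d+1$. A *body* is a compact convex set $K$ that spans $\mathbb R^n$ and lies in a hyperplane $\{u:a^\top u=1\}$. Examples are the $n$-simplex and the sphere $\{1\}\times B_2^d$. At each time $t=1,2,\dots$:

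- The adversary, knowing the past, chooses $f_t\in\mathbb R^n$ and, for each $y\in K$, a distribution on $[-1,1]$ with mean $f_t^\top y$.
- The player independently draws $y_t\in K$.
- The player suffers and observes a loss $z_t$, drawn from the distribution attached to $y_t$.

The game of [1] is the noiseless case $z_t=f_t^\top y_t$. We write $\mathbb E_t$ for expectation given the past and the adversary's current choice, and set
$$R_T(u)=\sum_{t\le T}(z_t-f_t^\top u),\qquad L_t=\log\log\max(t,e^e).$$

Call $c$ *achievable* if, for every countable $U\subseteq K$, some player ensures against every adversary that almost surely
$$\limsup_{T\to\infty}\frac{R_T(u)}{\sqrt{2TL_T}}\le c\qquad\text{for all }u\in U. \tag{1}$$
Let $\Lambda(K)$ be the infimum of the achievable constants. Define $\Lambda_!(K)$ in the same way, with $T$ restricted to factorials.

For a polytope we may take $U$ to be the vertex set, so (1) concerns the usual regret against the best point in hindsight. For any body, a dense $U$ covers all interior comparators. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $K$, $U$ and the algorithm's parameters and, in almost sure statements, on the sample path.

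### 3.1 Estimates and confidence intervals

Enlarge $U$ so that it spans $\mathbb R^n$. Write $M(p)=\mathbb E_{y\sim p}\,yy^\top$, and set
$$\eta_t=L_t^{-1/3}t^{-1/2},\qquad\gamma_t=\tfrac12L_t^{1/3}t^{-1/2},\qquad\pi_t=(1-\gamma_t)\rho_t+\gamma_t\pi_0 .$$
The mean $x_t$ of $\pi_t$ lies in the relative interior of $K$. A *sampling scheme* chooses a distribution $p_t$ on $K$ with mean $x_t$ and $p_t\ge\pi_t/2$. Draw $y_t\sim p_t$ and define
$$M_t=M(p_t),\qquad\|u\|_t^2=u^\top M_t^{-1}u,\qquad h_t=M_t^{-1}y_t,\qquad\tilde f_t=z_th_t .$$
Then $M_t^{-1}=O(1/\gamma_t)$ and $\mathbb E_t\tilde f_t=f_t$. From $M_ta=x_t$ and $a^\top M_ta=1$ we also get
$$\tilde f_t^\top x_t=z_t,\qquad\mathbb E_th_t=a,\qquad\|u\|_t\ge1\ \text{ on }K. \tag{2}$$

We measure variance by the matrix $\Delta_t=\frac13h_th_t^\top+\frac23M_t^{-1}$, whose conditional mean is $M_t^{-1}$. Put
$$S_T(u)=\sum_{t\le T}(\tilde f_t-f_t)^\top u,\qquad V_T(u)=\sum_{t\le T}u^\top\Delta_tu,$$
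$$W_t=\frac1{t-1}\sum_{s<t}\Delta_s,\qquad v_t(u)=u^\top W_tu,$$
with $W_1=M(\pi_0)^{-1}$. By (2), $v_t\ge2/3$ on $K$. The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *Fix $u\in K$ and $C>1$. Almost surely, uniformly over $C^{-1}\le\lambda\sqrt{T/L_T}\le C$,*
$$S_T(u)\le\frac\lambda2V_T(u)+\frac{L_T}\lambda+o(\sqrt{TL_T}).$$

**Lemma 3.2.** *Almost surely, $\sum_{s\le t}h_s=ta+o(t)$ and $\min_{u\in K}v_t(u)\ge1-o(1)$.*

### 3.2 Linear upper bounds

In [1], a linear upper bound on the variance is constructed separately for each body. The argument of Kiefer and Wolfowitz [14], with the mean held fixed, supplies one for all bodies. The same optimality condition underlies the log-determinant methods of [8, 19].

**Lemma 3.3.** *For every $x$ in the relative interior of $K$ there are a distribution $q$ on $K$ with mean $x$ and a vector $g$ such that*
$$u^\top M(q)^{-1}u\le g^\top u\quad\text{for all }u\in K,\qquad g^\top x=n .$$

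*Proof.* Let $q$ maximize $\det M(q)$ among distributions with mean $x$. The maximum is positive. Let $F(x')$ be the largest value of $\mathbb E_{u\sim q'}\,u^\top M(q)^{-1}u$ over distributions $q'$ with mean $x'$. Then $F$ is concave and $F(u)\ge u^\top M(q)^{-1}u$. First-order optimality of $q$ gives $F(x)=n$. Take $g$ to be a supporting affine function of $F$ at $x$. $\square$

## 4 Almost Sure Bounds

Our template algorithm has parameters $c\ge1$ and $\delta\in(0,1)$, and a cap $\bar w\in\{1,\infty\}$. Let $\alpha_t=c^{-1}\sqrt{2L_t/t}$. At each time $t$:

- Obtain $\rho_t$ from the black-box, form $\pi_t$, and choose the sampling distribution $p_t$.
- Draw $y_t\sim p_t$, observe $z_t$, and construct $\tilde f_t$ and $\Delta_t$.
- With $w_t(u)=\min\{\bar w,\,c/\sqrt{v_t(u)}\}$, construct the bias
$$b_t(u)=\frac{\alpha_t}4\Big[2\big(w_t(u)+\delta\big)u^\top\Delta_tu+\frac{c^2}{w_t(u)}-w_t(u)v_t(u)\Big]. \tag{3}$$
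- Feed $\ell_t(u)=\tilde f_t^\top u-b_t(u)$ to the black-box.

Biasing by a multiple of the variance goes back to [1, 3, 5, 19]. Here the multiple is reduced for comparators that have already accumulated a large variance. Our main result is the following.

**Theorem 4.1.** *Let $K$ be a body of dimension $d\ge1$.*

1. *$\Lambda_!(K)^2=d+1$.*
2. *$d+1\le\Lambda(K)^2\le2d+1$, and the simplex attains the lower bound.*
3. *The sphere has $\Lambda^2\ge2d-1$. For each $\epsilon>0$, some polytope of dimension $d$ has $\Lambda^2\ge2d-1-\epsilon$.*
4. *If $d\ge2^{16}$, then $\Lambda(K)^2\le2d-1$.*

*Thus, for $d\ge2^{16}$, the sphere maximizes $\Lambda$, with value exactly $\sqrt{2d-1}$. This value is also the supremum over polytopes.*

The upper bounds come from a condition on the predictable quantity
$$P_t=\mathbb E_{u\sim\pi_t}\Big[2w_t(u)\|u\|_t^2+\frac{c^2}{w_t(u)}-w_t(u)v_t(u)\Big].$$

**Theorem 4.2.** *Suppose the sampling scheme ensures that, almost surely, $\sum_{t\le T}\alpha_t(P_t-2c^2)\le o(\sqrt{TL_T})$. Then the template algorithm satisfies (1) with constant $c+2n\delta/c$.*

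In our applications the condition holds for every $\delta$, which gives $\Lambda(K)\le c$. The lower bounds come from a deterministic condition.

**Theorem 4.3.** *Fix $c>0$, times $0=t_0<\dots<t_J=1$ with gaps $\tau_i=t_i-t_{i-1}$, and vectors $\theta_1,\dots,\theta_J\in\mathbb R^n$. Suppose that for all distributions $p_1,\dots,p_J$ on $K$, with means $x_i$ and invertible second moments $M_i$, there are $j\le J$ and $u\in K$ such that*
$$\sum_{i\le j}\tau_i\theta_i^\top(x_i-u)+\Big(\sum_{i\le j}\tau_i\,u^\top M_i^{-1}u\Big)^{1/2}>c\sqrt{t_j}. \tag{4}$$
*Then there are a finite set $U\subset K$ and a randomized oblivious adversary against which every player has, almost surely,*
$$\max_{u\in U}\ \limsup_{T\to\infty}\frac{R_T(u)}{\sqrt{2TL_T}}\ge c.$$
*If $J=1$, this holds along the factorials.*

The adversary of Theorem 4.3 uses noise. The iterated logarithm is unavoidable even without it.

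**Proposition 4.4.** *Let the $f_t$ be independent and uniform on a small circle about the origin, in any two-dimensional subspace of $\mathbb R^n$, and let $z_t=f_t^\top y_t$. Then the lower bound displayed in Theorem 4.3 holds for every player, with some $c>0$ and a two-point set $U$.*

**Remark 4.1.** Our upper bounds include the noiseless game. With Proposition 4.4, they show that $\sqrt{T\log\log T}$ is its exact almost sure order on every polytope of dimension at least two, for linear as well as affine losses. This is the sense in which the conjecture of [1] is true. We do not determine the noiseless constant.

**Remark 4.2.** The threshold $2^{16}$ is not optimized. Below it, we locate the sphere's value of $\Lambda^2$, and the supremum over bodies, only in $[2d-1,2d+1]$. We make no claim of computational efficiency.

### 4.1 A Proof Sketch

The regret against $u$ is at most the estimated regret plus a confidence width of about $\sqrt{2L_TV_T(u)}$. The bias pays this width in installments, and each installment costs the player its average under $\pi_t$.

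A tangent to the width, with slope $\alpha/2$, costs $\alpha n/2$ per round on any body. With a known horizon $\alpha$ can be constant, and the squared constant is $n$. With an unknown horizon we let $\alpha_t$ decay like $t^{-1/2}$, which doubles the cost of each direction. The decay also refunds the extra half, but only in directions where the currently favored comparators have been accumulating variance all along. The constant direction $a$ is always of this kind. This gives $2d+1$.

On the sphere, the adversary pushes the player into smaller and smaller caps. Points of a new cap are so close to the pole that they have accumulated almost no variance in the $d-1$ tangential directions. Each of these directions therefore counts twice. The normal direction costs nothing, because a small mass on far away points estimates it. The total is $2(d-1)+1$.

To prove that no body is worse, we mix in the distribution of Lemma 3.3. Its linear upper bound shows, roughly, that one direction is almost free unless $\det W_t$ is small or growing quickly. A potential function of $\det W_t$ pays for the exceptional rounds.

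## 5 Applications: Theorems 4.2 and 4.3 at Work

The four examples below prove Theorem 4.1.

### 5.1 Example 1: Prescribed horizons

Take $J=1$ and $\theta_1=0$. Since $\mathbb E_{u\sim p_1}u^\top M_1^{-1}u=n$, condition (4) holds for every $c<\sqrt n$. Hence $\Lambda(K)\ge\Lambda_!(K)\ge\sqrt n$.

For the upper bound on $\Lambda_!$, take $p_t=\pi_t$. For $(k-1)!<t\le k!$, replace (3) by
$$b_t(u)=\frac{\lambda_k}2u^\top\Delta_tu,\qquad\lambda_k=\sqrt{\frac{2L_{k!}}{n\,k!}},$$
and use $\lambda_1$ at $t=1$. At $T=k!$ we have $\sum_{t\le T}b_t(u)\ge\lambda_kV_T(u)/2$ and $\sum_{t\le T}\mathbb E_t\langle\pi_t,b_t\rangle=(1+o(1))n\lambda_kT/2$. Lemma 3.1 and Lemma 6.1 below give
$$R_T(u)\le\frac{n\lambda_kT}2+\frac{L_T}{\lambda_k}+o(\sqrt{TL_T})=(\sqrt n+o(1))\sqrt{2TL_T}.$$
This proves part 1 and the lower bound in part 2.

### 5.2 Example 2: The simplex

Let $U=\{e_1,\dots,e_n\}$, $p_t=\pi_t$, $\bar w=\infty$ and $c=\sqrt n$. Then
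$$P_t=2c\sum_iv_t(e_i)^{-1/2}\le2c^2\Big(\sum_i1/v_t(e_i)\Big)^{1/2}.$$
Let $N_i$ count the plays of $e_i$ up to time $t$, and let $\bar N_i=\sum_{s\le t}p_s(e_i)$. Cauchy–Schwarz and Lemma 3.2 give
$$\sum_{s\le t}h_s[i]^2\ge(1-o(1))\frac{t^2}{N_i},\qquad\sum_{s\le t}\frac1{p_s(e_i)}\ge\frac{t^2}{\bar N_i}.$$
By convexity of the reciprocal, $1/v_{t+1}(e_i)\le(1+o(1))(N_i+2\bar N_i)/(3t)$. These bounds sum to $1+o(1)$, so $P_t\le2c^2+o(1)$. Theorem 4.2 gives $\Lambda^2\le n$.

### 5.3 Example 3: The Euclidean sphere

Part 3 is trivial for $d=1$, so let $d\ge2$ and $0<c<\sqrt{2d-1}$. We identify points with their components in $B_2^d$. If $p_i$ has covariance $\Sigma_i$, then
$$u^\top M_i^{-1}u=1+(u-x_i)^\top\Sigma_i^{-1}(u-x_i).$$

- **Phases:** for a parameter $\sigma\in(0,1)$, let $t_j=\sigma^{2(J-j)}$ for $j\ge1$. Thus $\tau_j=(1-\sigma^2)t_j$ for $j\ge2$.
- **Losses:** for a large $A$, let $\theta_j^\top y=\tau_j^{-1}(A^j-A^{j-1})(1-y[d])$.

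Suppose that (4) fails for some $p_1,\dots,p_J$. Define the player's mean depth and cumulative cost by
$$\kappa_j=1-x_j[d]>0,\qquad r_j=\sum_{i\le j}(A^i-A^{i-1})\kappa_i.$$
Taking $u=e_d$ shows that $\bar r_j:=r_j/\sqrt{t_j}$ lies in $[0,c]$. In particular, $\kappa_j\le c/(A-1)$.

Fix $j\ge2$. We choose a comparator whose depth is proportional to the player's, namely
$$\kappa=\frac{2\kappa_j}{1-\sigma^2}\le\kappa^*:=\frac{2c}{(A-1)(1-\sigma^2)},$$
where $A$ is large enough that $\kappa^*\le1$. Since
$$\sum_{l<d}\Sigma_j[l,l]\le\mathbb E_{p_j}(1-y[d]^2)\le2\kappa_j,$$
some $l<d$ satisfies $\Sigma_j^{-1}[l,l]\ge1/\Sigma_j[l,l]\ge(d-1)/(2\kappa_j)$. By the parallelogram law, one of the two points $u=(1-\kappa)e_d\pm\sqrt{\kappa(2-\kappa)}\,e_l$ satisfies
$$\tau_j(u-x_j)^\top\Sigma_j^{-1}(u-x_j)\ge\tau_j\kappa(2-\kappa)\frac{d-1}{2\kappa_j}=(2-\kappa)(d-1)t_j .$$

For this $u$, the square root in (4) is at least $c_1\sqrt{t_j}$, where $c_1^2=1+(2-\kappa^*)(d-1)$. The linear term in (4) is at least
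$$r_j-A^j\kappa=r_j-\beta(r_j-r_{j-1}),\qquad\beta=\frac2{(1-\sigma^2)(1-1/A)} .$$
Since (4) fails, dividing by $\sqrt{t_j}$ gives
$$c_1-c\le\beta\sigma(\bar r_j-\bar r_{j-1})+\big(\beta(1-\sigma)-1\big)\bar r_j .$$
Average over $j=2,\dots,J$. The first term telescopes, and $\beta(1-\sigma)>1$, so
$$c_1-c\le\frac{\beta c}{J-1}+\Big(\frac2{(1+\sigma)(1-1/A)}-1\Big)c .$$

Let $J\to\infty$, then $A\to\infty$, then $\sigma\to1$. The right side tends to zero, while the left side tends to $\sqrt{2d-1}-c>0$. Hence, for suitable $\sigma$, $A$ and $J$, condition (4) cannot fail.

Theorem 4.3 now gives $\Lambda\ge c$ for the sphere. The same adversary works on any polytope that lies in the sphere and contains the finite set $U$. This proves part 3.

### 5.4 Example 4: A sampling scheme for general bodies

Take $\bar w=1$. Then $P_t=2\xi_t-s_t+c^2$, where
$$\xi_t=\mathbb E_{u\sim\pi_t}\big[w_t(u)\|u\|_t^2\big],\qquad s_t=\langle\pi_t,w_t^2v_t\rangle=\langle\pi_t,\min(v_t,c^2)\rangle .$$
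By Lemma 3.2, $s_t\ge1-o(1)$. With $p_t=\pi_t$ we have $\xi_t\le n$, so Theorem 4.2 applies with $c^2=2n-1=2d+1$. This completes part 2.

For part 4, take $c^2=2n-3=2d-1$ and the following scheme.

- **Potential:** let $M^*$ maximize the determinant among second moments of distributions on $K$, and put
$$\psi_t=\det\big(\tfrac32W_tM^*\big)^{-1/(16n)} .$$
- **Sampling of $y_t$:** let $q_t$ be the distribution of Lemma 3.3 at $x_t$, and put
$$p_t=(1-\varepsilon_t)\pi_t+\varepsilon_tq_t,\qquad\varepsilon_t=\frac{\psi_t}{n+\psi_t}.$$

The matrix $\frac32W_t$ dominates an average of inverse second moments, and $\det^{1/n}$ is monotone and concave. Hence $\psi_t\le1$, and the scheme is valid.

The growth of $\det W_t$ is governed by $\nu_t=\operatorname{tr}(W_t^{-1}M_t^{-1})$. In Section 6 we prove the following two lemmas.

**Lemma 5.1.** *If $n\ge2^{16}$, then in every round*
$$2\xi_t+\psi_t\Big(2-\frac{\nu_t}{16n}\Big)\le2n-3+\max(s_t,1).$$

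**Lemma 5.2.** $\displaystyle\sum_{t\le T}\alpha_t\psi_t\Big(2-\frac{\nu_t}{16n}\Big)\ge-O(1)$.

Together they give
$$\sum_{t\le T}\alpha_t(P_t-2c^2)\le\sum_{t\le T}\alpha_t(1-s_t)_++O(1)=o(\sqrt{TL_T}),$$
and part 4 follows from Theorem 4.2.

## 6 Proofs

### 6.1 The template algorithm

**Lemma 6.1.** *Suppose $b_t(u)=\omega_t(u)\,u^\top\Delta_tu+\omega_t'(u)$, where $\omega_t$ and $\omega_t'$ are predictable, nonnegative and uniformly $O(\sqrt{L_t/t})$. Then almost surely, for every $u\in U$,*
$$R_T(u)\le\sum_{t\le T}\mathbb E_t\langle\pi_t,b_t\rangle+S_T(u)-\sum_{t\le T}b_t(u)+o(\sqrt{TL_T}).$$

*Proof.* Regard $\tilde f_t$ as a function on $U$. By (2),
$$R_T(u)-S_T(u)+\sum_{t\le T}b_t(u)=\sum_{t\le T}\langle\pi_t-\rho_t,\tilde f_t\rangle+\sum_{t\le T}\big(\langle\rho_t,\ell_t\rangle-\ell_t(u)\big)+\sum_{t\le T}\langle\rho_t,b_t\rangle .$$
We bound the three sums on the right. Let $Y_t=1+\|y_t\|_t^2$. Then $\mathbb E_tY_t=n+1$ and $Y_t=O(\sqrt t)$, so $\mathbb E_tY_t^2=O(\sqrt t)$. Since $\pi_t\le2p_t$,
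$$\langle\pi_t,\tilde f_t^2\rangle\le2Y_t,\qquad\langle\pi_t,b_t\rangle=O\big(Y_t\sqrt{L_t/t}\big).$$

The terms of the first sum have conditional mean and conditional second moment $O(\gamma_t)$. By Lemma A.1, this sum is $O(L_T^{1/3}\sqrt T)$.

For the second sum, note that $\sup|\tilde f_t|=O(1/\gamma_t)$ and $\sup b_t=O(\gamma_t^{-2}\sqrt{L_t/t})=O(L_t^{-1/6}\sqrt t)$. Hence $\eta_t\sup|\ell_t|\to0$ and, as $\rho_t\le2\pi_t$,
$$\eta_t\langle\rho_t,\ell_t^2\rangle\le4\eta_t\big(\langle\pi_t,\tilde f_t^2\rangle+\langle\pi_t,b_t\rangle\sup b_t\big)=O(Y_t/\sqrt t).$$
By Proposition 2.1 and Lemma A.1, the second sum is at most $O(L_T^{1/3}\sqrt T)$.

For the third sum, $\langle\rho_t,b_t\rangle\le(1+2\gamma_t)\langle\pi_t,b_t\rangle$. Lemma A.1 replaces these terms by their conditional means at a cost of $o(\sqrt T)$. The factors $2\gamma_t$ then contribute $O(L_T\log T)$. $\square$

*Proof of Theorem 4.2.* We have $w_t\le2c$ and $0\le c^2/w_t-w_tv_t\le c^2$, so Lemma 6.1 applies to (3). Fix $u$, drop it from the notation, and define
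$$B_t=\min_{\delta\le w\le\bar w}\frac{\alpha_t}2\Big(wV_t+\frac{c^2t}w\Big)=\min_{\delta\le w\le\bar w}\Big(\frac{w\alpha_t}2V_t+\frac{L_t}{w\alpha_t}\Big).$$
The minimizer is $\max(\delta,w_{t+1})\in[\delta,2c]$. Lemma 3.1 therefore gives $S_T\le B_T+o(\sqrt{TL_T})$.

Write $t\alpha_t-(t-1)\alpha_{t-1}=(\frac12+\kappa_t)\alpha_t$, where $\kappa_t\to0$. Then $(t-1)(\alpha_t-\alpha_{t-1})=-(\frac12-\kappa_t)\alpha_t$. Bounding $B_t$ by means of the minimizer $w=\max(\delta,w_t)$ of $B_{t-1}$, we get
$$B_t-B_{t-1}\le\frac{\alpha_t}2\Big[w\,u^\top\Delta_tu+\Big(\frac12-\kappa_t\Big)\Big(\frac{c^2}w-wv_t\Big)+\frac{2\kappa_tc^2}w\Big]\le b_t+o(\alpha_t).$$
The last step uses $w_t\le w\le w_t+\delta$ and $w\ge\delta$. Summing shows that $S_T-\sum_{t\le T}b_t\le o(\sqrt{TL_T})$.

Finally, $\mathbb E_{u\sim\pi_t}\|u\|_t^2\le2n$, so $\mathbb E_t\langle\pi_t,b_t\rangle\le\alpha_t(P_t/4+n\delta)$. Since $\sum_{t\le T}\alpha_t\le(2/c)\sqrt{2TL_T}$, the theorem follows from Lemma 6.1. $\square$

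### 6.2 Saving one dimension

*Proof of Lemma 5.1.* Drop the index $t$ and write $\mathbb E$ for the mean over $u\sim\pi$. Put $r=\nu/(16n)$ and $C_i=\mathbb E[w(u)^iuu^\top]$ for $i=0,1,2$. Then
$$C_1\preceq C_0\preceq\frac M{1-\varepsilon}=\Big(1+\frac\psi n\Big)M,\qquad\xi=\operatorname{tr}(M^{-1}C_1),\qquad s=\operatorname{tr}(WC_2).$$
Let $\mu\in(0,2]$ be the smallest eigenvalue of $M^{-1}C_1$. All its eigenvalues are at most $1+\psi/n$, so
$$\xi\le n+\psi,\qquad\xi\le n-1+\psi+\mu. \tag{5}$$
If $s\ge7$ or $\xi\le n-2$, the claim follows at once from (5) and $\psi\le1$. Assume from now on that $s<7$ and $\xi>n-2$.

*Step 1: the determinant is growing.* By Cauchy–Schwarz,
$$\xi^2=\Big(\mathbb E\big[(wW^{1/2}u)^\top(W^{-1/2}M^{-1}u)\big]\Big)^2\le s\operatorname{tr}(W^{-1}M^{-1}C_0M^{-1})\le\frac{s\nu}{1-\varepsilon}.$$
Hence $\nu\ge n^2/8$ and $r\ge n/128\ge8$. By (5), it suffices to prove $2\mu+4\psi\le\psi r$. This follows if $4\mu\le\psi r$.

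*Step 2: a lower bound on $M$.* Let $g$ be the vector of Lemma 3.3, and put $G=g^\top Mg$. Since $w\sqrt v\le c$ and $W^{-1}\preceq\nu M$,
$$w(u)\,g^\top u\le c\sqrt{g^\top W^{-1}g}\le c\sqrt{\nu G}.$$
The function $g^\top u$ is nonnegative on $K$. *Because it is linear*, its mean under $\pi$ equals $g^\top x=n$. Therefore
$$\mu G\le\mathbb E\big[w(u)(g^\top u)^2\big]\le nc\sqrt{\nu G},\qquad\text{so}\qquad G\le\frac{n^2c^2\nu}{\mu^2}.$$
Next, $M\succeq\varepsilon M(q)$, so every $u\in K$ satisfies
$$\varepsilon\,u^\top M^{-1}u\le g^\top u\le\sqrt{G\,u^\top M^{-1}u}.$$
Thus $u^\top M^{-1}u\le G/\varepsilon^2$ on all of $K$, and
$$\operatorname{tr}(M^{-1}M^*)\le\frac{n^2c^2\nu}{\varepsilon^2\mu^2}. \tag{6}$$

*Step 3: an upper bound on $W$.* For any vector $h$, Cauchy–Schwarz gives
$$(\mu\,h^\top Mh)^2\le(h^\top C_1h)^2\le(h^\top C_0h)(h^\top C_2h).$$
Hence $C_2\succeq(1-\varepsilon)\mu^2M$, and
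$$\operatorname{tr}(WM)\le\frac s{(1-\varepsilon)\mu^2}. \tag{7}$$

*Step 4: comparison with the potential.* Apply the arithmetic–geometric mean inequality to (6) and (7). Using $s<7$, $c^2\le2n$ and $(1-\varepsilon)\varepsilon^2\ge\psi^2/(2n^2)$, we obtain
$$\psi^{-16}=\tfrac32\det(WM)^{1/n}\det(M^{-1}M^*)^{1/n}\le\frac{3sc^2\nu}{2(1-\varepsilon)\varepsilon^2\mu^4}\le\frac{672\,n^4r}{\psi^2\mu^4}.$$
Suppose that $4\mu>\psi r$. Then $\psi^{-10}<672\cdot256\,n^4/r^3<2^{39}n$. On the other hand, $\psi^{-1}>r/(4\mu)\ge n/2^{10}$. Together these give $n^9<2^{139}$, contradicting $n\ge2^{16}$. $\square$

*Proof of Lemma 5.2.* The matrices $M_s$ are uniformly bounded, so $W_t^{-1}=O(1)$ and $\nu_t=O(\sqrt t)$. We have $tW_{t+1}\succeq(t-1)W_t+\frac23M_t^{-1}$, and $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. Therefore
$$\log\frac{\psi_{t+1}}{\psi_t}\le\frac1{16}\log\frac t{t-1}-\frac1{16n}\log\Big(1+\frac{2\nu_t}{3(t-1)}\Big).$$
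For $\Psi_t=t\alpha_t\psi_t$, this gives
$$\log\frac{\Psi_{t+1}}{\Psi_t}\le\frac1t\Big(\frac9{16}-\frac{\nu_t}{24n}+o(1+\nu_t)\Big).$$
The right side tends to zero, so exponentiating changes only the error term. Thus, for large $t$,
$$\Psi_{t+1}-\Psi_t\le\alpha_t\psi_t\Big(1-\frac{\nu_t}{32n}\Big).$$
Sum over $t$ and use $\Psi_{T+1}\ge0$. $\square$

### 6.3 Lower bounds

Epoch $k$ consists of the rounds $(k-1)!<t\le k!$. Let $T_k$ be its length and put $\epsilon_k=\sqrt{2\log k/T_k}$. Note that $T_k\sim k!$ and $L_{T_k}\sim\log k$. We begin with a standard change of measure.

**Lemma 6.2.** *Fix $C,\delta>0$. Let $\mathbb P$ and $\mathbb Q$ be two laws of epoch $k$ that differ only in the conditional mean of one random sign $\sigma_t$ per round. Call these means $m_t$ and $m_t'$ respectively, and assume $|m_t|,|m_t'|\le C\epsilon_k$. Suppose that $\mathbb Q(E)\ge\delta$ and that*
$$\sum_t(m_t-m_t')^2\le(1-\delta)\epsilon_k^2T_k\quad\text{on }E.$$
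*Then $\mathbb P(E)\ge1/k$ for all $k\ge k_0(C,\delta)$.*

*Proof.* By Taylor expansion,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_t\log\frac{1+m_t'\sigma_t}{1+m_t\sigma_t}=\sum_t(m_t'-m_t)(\sigma_t-m_t')+\frac12\sum_t(m_t'-m_t)^2+O(T_k\epsilon_k^3).$$
The first term on the right is a $\mathbb Q$-martingale with variance $O(\log k)$. It is at most $\frac\delta2\log k$ outside an event of $\mathbb Q$-probability $o(1)$. The second term is at most $(1-\delta)\log k$ on $E$, and the third is $o(1)$. Hence $\mathbb P(E)\ge(\delta-o(1))k^{-1+\delta/2}$. $\square$

*Proof of Theorem 4.3.* An *alternative* is a triple $(j,u,\zeta)$ with $j\le J$, $u\in K$ and $\zeta=(\zeta_1,\dots,\zeta_J)\in(\mathbb R^n)^J$, where $\zeta_i=0$ for $i>j$. We claim that for every tuple $(M_1,\dots,M_J)$ of second moments, with means $x_i=M_ia$, some alternative satisfies
$$\sum_i\tau_i\zeta_i^\top M_i\zeta_i<1,\qquad\sum_{i\le j}\tau_i\big(\theta_i^\top x_i-(\theta_i-\zeta_i)^\top u\big)>c\sqrt{t_j}. \tag{8}$$
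If all $M_i$ are invertible, take $j$ and $u$ from (4). For $i\le j$ put $\zeta_i=\lambda M_i^{-1}u$, with $\lambda$ slightly below $(\sum_{i\le j}\tau_iu^\top M_i^{-1}u)^{-1/2}$. If some $M_j$ is singular, take $\zeta_j$ to be a large vector in its kernel with $\zeta_j^\top u>0$ for some $u\in K$, and set the other $\zeta_i$ to zero.

The tuples form a compact set, and the conditions (8) are open. So there are a finite list $\mathcal H$ of alternatives and a $\delta>0$ such that each tuple satisfies both inequalities, with margin $2\delta$, for some member of $\mathcal H$. We may assume $\delta\le1/(2|\mathcal H|)$. Let $U$ be the set of comparators occurring in $\mathcal H$.

*The adversary.* Split epoch $k$ into $J$ phases of lengths $\tau_iT_k+O(1)$. Draw an alternative uniformly from $\mathcal H$, independently for each epoch. In phase $i$ use $f_t=\epsilon_k(\theta_i-\zeta_i)$ and $z_t\in\{-1,1\}$. In the finitely many epochs where this would violate the bound on the losses, use $f_t=0$.

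*One epoch.* Condition on everything before epoch $k$. Let $\mathbb Q$ be the law of the epoch when $z_t$ has mean $\epsilon_k\theta_i^\top y_t$ in phase $i$. The empirical second moments of the plays in the $J$ phases form a tuple. Hence some $(j,u,\zeta)\in\mathcal H$ satisfies (8) for this tuple, with margin $2\delta$, on an event of $\mathbb Q$-probability at least $1/|\mathcal H|$.

Under $\mathbb Q$, the sum of $z_t-\epsilon_k\theta_i^\top y_t$ over the first $j$ phases has mean zero and variance at most $T_k=o(\epsilon_k^2T_k^2)$. For large $k$, Chebyshev's inequality therefore gives a subevent $E$ with $\mathbb Q(E)\ge\delta$ on which
$$\sum_{i\le j}\ \sum_{t\in\text{phase }i}\big(z_t-\epsilon_k(\theta_i-\zeta_i)^\top u\big)\ge c\sqrt{t_j}\,\epsilon_kT_k . \tag{9}$$
By the first inequality in (8), Lemma 6.2 applies with $\mathbb P$ the law under this alternative. So, with conditional probability at least $1/(k|\mathcal H|)$, the adversary draws an alternative for which (9) holds. The left side of (9) is then the regret against $u$ over these phases.

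*All epochs.* Since $\sum1/k$ diverges, Lévy's conditional Borel–Cantelli lemma [11] shows that this happens in infinitely many epochs, almost surely.

The regret against each $u\in U$ before epoch $k$ is $O(\sqrt{(k-1)!\log k})=o(\epsilon_kT_k)$ in absolute value, almost surely. Indeed, its drift is $O(\sum_{l<k}\epsilon_lT_l)$, and the Hoeffding–Azuma inequality with Borel–Cantelli bounds its martingale part.

Phase $j$ ends at a time $T\sim t_jT_k$, at which $\sqrt{t_j}\,\epsilon_kT_k\sim\sqrt{2TL_T}$. If $J=1$, this time is $k!$. $\square$

*Proof of Proposition 4.4.* Choose $u_1,u_2\in K$ whose projections onto the given plane are linearly independent. Given $y_t$, choose a unit vector $e$ in the plane orthogonal to $y_t$, and write
$$f_t=\bar f_t+\sigma_t\phi_t,\qquad\phi_t=|f_t^\top e|\,e,\qquad\bar f_t\perp e.$$
The sign $\sigma_t$ is fair and independent of $(\bar f_t,\phi_t)$, and the observation does not depend on it.

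Condition on the past of epoch $k$. The lengths $|\phi_t|$ are i.i.d., and $(\phi_t^\top u_1)^2+(\phi_t^\top u_2)^2$ is at least a positive constant times $|\phi_t|^2$. So there is a constant $\kappa>0$ such that, for large $k$ and some $i$, we have $\sum_t(\phi_t^\top u_i)^2\ge\kappa T_k$ with probability at least $1/3$.

Let $\mathbb Q$ give $\sigma_t$ the mean $-\frac12\epsilon_k\phi_t^\top u_i$, which is at most $\epsilon_k/2$ in absolute value. This leaves the law of the sequence $(y_t,\bar f_t,\phi_t)$ unchanged. Under $\mathbb Q$, the epoch's regret against $u_i$ equals $\frac12\epsilon_k\sum_t(\phi_t^\top u_i)^2$ plus a martingale of variance $O(T_k)$.

By Lemma 6.2, under the true law this regret exceeds $\kappa\epsilon_kT_k/4$ with conditional probability at least $1/k$. The argument for all epochs in the previous proof now gives the claim with $c=\kappa/4$. $\square$

## A Concentration Results

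The first result is the classical strong law for martingales [11].

**Lemma A.1.** *If $X_t$ is adapted, $0<a_t\uparrow\infty$ and $\sum_t\mathbb EX_t^2/a_t^2<\infty$, then $\sum_{t\le T}(X_t-\mathbb E_tX_t)=o(a_T)$ almost surely.*

The second is due to Delyon [7].

**Lemma A.2.** *For all real $x$, $\ e^{x-x^2/6}\le1+x+x^2/3$.*

*Proof.* The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero. Its derivative is $x^3/(9+9x+3x^2)$, which has the sign of $x$. $\square$

*Proof of Lemma 3.1.* Since $|\tilde f_t^\top u|\le|h_t^\top u|$ and $\mathbb E_t(h_t^\top u)^2=\|u\|_t^2$, Lemma A.2 gives
$$\mathbb E_t\exp\Big(\lambda\tilde f_t^\top u-\frac{\lambda^2}6(h_t^\top u)^2\Big)\le\exp\Big(\lambda f_t^\top u+\frac{\lambda^2}3\|u\|_t^2\Big).$$
Thus $\exp(\lambda S_t(u)-\lambda^2V_t(u)/2)$ is a supermartingale for every $\lambda$.

We use the usual geometric grid (see [13]). Fix $\epsilon>0$ and let $\lambda_j=(1+\epsilon)^{-j}$. By Ville's inequality and Borel–Cantelli, almost surely, for all large $j$ and all $t$,
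$$S_t(u)\le\frac{\lambda_j}2V_t(u)+\frac{(1+\epsilon)\log j}{\lambda_j}.$$
For $\lambda$ in the stated range, choose $j$ with $\lambda_j\le\lambda<\lambda_{j-1}$. Then $j=\Theta(\log T)$, so
$$S_T(u)\le\frac\lambda2V_T(u)+(1+\epsilon)^2\,\frac{L_T+O(1)}\lambda.$$
Let $\epsilon\to0$ along a sequence. $\square$

*Proof of Lemma 3.2.* We have $\mathbb E_th_t=a$ and $\mathbb E_t|h_t|^2=\operatorname{tr}M_t^{-1}=O(\sqrt t)$, so the first claim follows from Lemma A.1. By Cauchy–Schwarz, uniformly on $K$,
$$\sum_{s\le t}(h_s^\top u)^2\ge\frac1t\Big(\sum_{s\le t}h_s^\top u\Big)^2=t-o(t).$$
Together with $\|u\|_s\ge1$, this gives the second claim. $\square$
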